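# The Minimax Exponent of Semantic Entropy Jumps at the Weak-Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantic entropy has to be inferred from a judge's verdicts on pairs of $n$ sampled answers. Yu and Liu showed that a judge with signal $\Delta$ and known meaning-dependent sensitivities $w$ forces a slow rate when $n\Delta^2$ is polynomially small. We ask how good the judge must be for this slow rate to end, and show that it ends abruptly. For $K\ge3$ meanings, almost every $w$ and constant $n\Delta^2$, the minimax squared risk has order $n^{-1/(2K-1)}$ below a critical signal strength and $n^{-1/(2K-3)}$ above it. The critical strength is the information-theoretic weak-recovery threshold of the single distribution $\theta\propto1/w$. For $K\ge4$ it lies strictly below the spectral threshold. Once $n\Delta^2$ exceeds a multiple of $\log n$, the risk has order $n^{-1}+(n\Delta^2)^{-2}\Delta^{2/(2K-3)}$. The lower bounds come from a cavity argument that carries moment matching through the whole subcritical phase.

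## 1 Introduction

The semantic entropy of a prompt is the Shannon entropy of the distribution $\theta$ of meanings among a language model's answers (Kuhn et al., 2023; Farquhar et al., 2024). Yu and Liu (2026a) study its estimation when a judge accepts two answers of meaning $c$ as equivalent with probability $q+\Delta w_c$, and two answers of different meanings with probability $q$. They find the minimax rate when $\delta:=n\Delta^2\le n^{-\kappa}$ for a fixed $\kappa>0$. For all $\delta\ge1$ their upper bound stays at $n^{-1/(2K-1)}$, while observed meanings give $1/n$.

We determine what happens in between (Table 1). For three meanings the risk keeps the order $n^{-1/5}$ up to a critical value $\lambda_c$ of a normalized strength $\lambda\asymp\delta$. It drops to $n^{-1/3}$ there, and no further constant-factor improvement of the judge changes the exponent. It reaches $1/n$ at $\Delta\asymp n^{-3/10}$.

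**Table 1.** Minimax squared risk for almost every sensitivity profile.

| judge strength | order of the risk | source |
|---|---|---|
| $\delta\le n^{-\kappa}$ | $\min\{1,(n\delta^{2K-2})^{-1/(2K-1)}\}$ | Yu and Liu (2026a) |
| all $\lambda\le\lambda_-$, for any $\lambda_-<\lambda_c$ | the same | Theorem 1(i) |
| fixed $\lambda>\lambda_c$ | $n^{-1/(2K-3)}$ | Theorem 1(ii) |
| $\delta\ge C_0\log n$ | $n^{-1}+\delta^{-2}\Delta^{2/(2K-3)}$ | Theorem 1(iii) |

### 1.1 Why the Exponent Jumps

Star counts estimate the moments of a measure with atoms at $w_c\theta_c$. A collision of $k$ atoms turns a moment error $\epsilon$ into an entropy error $\epsilon^{1/(2k-1)}$, and all $K$ atoms collide only at $\theta^\star\propto1/w$.

Suppose that some labeling of the answers is correlated with their meanings at $\theta^\star$, however weakly. Marking the leaves of the stars with these labels splits the atoms into two groups, whose moments can be estimated separately. At most $K-1$ atoms then collide. We prove that, below the threshold for such a labeling, no statistic improves on the stars.

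There is no second jump, because a judge of any fixed strength fails to resolve $K-1$ meanings that are rare enough.

### 1.2 Contributions

1. The minimax rate on both sides of $\lambda_c$, and for every power law $\Delta=n^{-\beta}$ with $0<\beta<1/2$ (Theorem 1, Corollary 1).
2. An estimator that converts weak recovery of unknown quality into a better exponent (Proposition 2).
3. A bound on the divergence between two moment-matched block models that holds up to $\lambda_c$ (Theorem 2). It also removes the polynomial-window restriction of Yu and Liu (2026a).

### 1.3 Organization

Sections 2 and 3 give the definitions and results. Sections 4 and 5 derive the two bounds, Section 6 reviews earlier work, and Section 7 lists what remains open. The appendices contain the longer proofs.

## 2 Setup

### 2.1 Model

The meanings $Z_1,\dots,Z_n$ are i.i.d. from a distribution $\theta$ on $[K]$, possibly with zero coordinates. Conditionally on them, the observed verdicts are independent:
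$$A_{ij}\sim\mathrm{Bern}\big(q+\Delta w_{Z_i}\mathbf 1\{Z_i=Z_j\}\big),\qquad i<j.$$
The parameters $q\in[q_0,1-q_0]$, $\Delta>0$ and $w\in(0,\infty)^K$ are known, with $q_0>0$ fixed and $q+\Delta U\le1$ for $U:=\max_cw_c$. The minimax squared risk for $H(\theta):=-\sum_c\theta_c\log\theta_c$ is $R_n^*(w)$. Auxiliary results allow $K=2$.

Put $a_c:=1/w_c$, $\mu:=1/\sum_ca_c$, $\theta^\star:=\mu a$ and $u_c:=w_c\theta_c$. The tree moments are $S_v(\theta):=\sum_c\theta_cu_c^{v-1}$. We also write
$$X_{ij}:=(A_{ij}-q)/\Delta,\quad N_v:=n\delta^{v-1},\quad m_k:=\max\{2,2k-1\},\quad m:=m_K,\quad m':=m_{K-1}.$$
The norm $|\cdot|$ is Euclidean or Frobenius. Constants may depend on $K,w,q_0$ and the fixed strengths $\lambda_\pm$ below, and $n$ is large in terms of these.

### 2.2 Strength and Threshold

Let $d:=K-1$ and choose $\mathbf v_c\in\mathbb R^d$ such that the rows $\sqrt{\theta_c^\star}(1,\mathbf v_c)$ form an orthogonal matrix. These vectors are unique up to an orthogonal map. Under $\theta^\star$ they have mean zero and identity covariance. Since $\mathbf v_c\cdot\mathbf v_{c'}=\mathbf 1\{c=c'\}/\theta^\star_c-1$,
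$$\mathbb P(A_{ij}=1\mid Z)=\bar q+\Delta\mu\,\mathbf v_{Z_i}\cdot\mathbf v_{Z_j},\qquad\bar q:=q+\Delta\mu. \tag{1}$$
Here $\bar q$ is bounded away from $0$ and $1$, because $\mu\le U/K$. The *strength* and the edge variables are
$$\lambda:=\frac{n\Delta^2\mu^2}{\bar q(1-\bar q)}\asymp\delta,\qquad\varepsilon_{ij}:=\frac{\Delta\mu(A_{ij}-\bar q)}{\bar q(1-\bar q)}.$$
A verdict has likelihood ratio $1+\varepsilon_{ij}\mathbf v_{Z_i}\cdot\mathbf v_{Z_j}$ against $\mathrm{Bern}(\bar q)$, under which $\varepsilon_{ij}$ is centered with variance $\lambda/n$. The spectral (Kesten–Stigum) threshold is $\lambda=1$.

For a positive semidefinite $d\times d$ matrix $\Gamma$, let $\psi(\Gamma)$ be the Kullback–Leibler divergence of $\Gamma^{1/2}\mathbf v_Z+G$ from $G$, where $Z\sim\theta^\star$ and $G\sim N(0,I_d)$ are independent. Define
$$\lambda_c=\lambda_c(w):=\inf_{\Gamma\succeq0,\ \Gamma\ne0}\frac{|\Gamma|^2}{4\psi(\Gamma)}.$$

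### 2.3 Regular Profiles

Following Yu and Liu (2026a), let $\gamma(w)$ be the least difference between the sums of $a_c$ over two different subsets of $[K]$. A *witness* is a vector $x$ with distinct coordinates such that $\sum_ca_cx_c^j=0$ for odd $j\le2K-3$ and $\sum_ca_cx_c\log a_c\ne0$.

We call $w$ *regular* if $\gamma(w)>0$ and witnesses exist both for $w$ and for some profile obtained by deleting one coordinate. Two distinct sensitivities have the witness $(w_1,-w_2)$. Together with Proposition 1 of Yu and Liu (2026a), this shows that almost every profile is regular for $K\ge3$, and that $(1,2,4)$ is regular.

### 2.4 Results We Use

**(F1)** (Yu and Liu, 2026a, Thm. 2.) If $\gamma(w)>0$ and $\epsilon=\max_{v\le m}|S_v(\theta)-S_v(\theta')|$, then $\|\theta-\theta'\|_1+|H(\theta)-H(\theta')|\lesssim\epsilon^{1/m}$.

**(F2)** (Ibid., Thm. 1.) If $\gamma(w)>0$, then $R_n^*\lesssim\min\{1,\max\{1/n,1/N_m\}^{1/m}\}$. If $K\ge3$, a witness exists and $\delta\le n^{-\kappa}$ for fixed $\kappa\in(0,1)$, then $R_n^*\gtrsim\min\{1,N_m^{-1/m}\}$.

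**(F3)** (Lelarge and Miolane, 2019, Secs. 2.8 and 6 of the arXiv version.) Let $Y_{ij}=\sqrt{\lambda/n}\,\mathbf v_{Z_i}\cdot\mathbf v_{Z_j}+G_{ij}$ for $i<j$, with fixed $\lambda$, labels from $\theta^\star$ and independent standard Gaussian noise. The divergence of $Y$ from the noise, divided by $n$, tends to $\sup_{\Gamma\succeq0}\{\psi(\Gamma)-|\Gamma|^2/(4\lambda)\}$. This limit is zero for $\lambda<\lambda_c$ and positive for $\lambda>\lambda_c$.

The upper bounds in (F1) and (F2) are stated for $K\ge3$. Appendix B extends them to $K=2$.

## 3 Main Results

**Theorem 1 (Minimax Rates).** *Let $K\ge3$, let $w$ be regular and fix $0<\lambda_-<\lambda_c<\lambda_+$. Put $r_n:=n^{-1}+\delta^{-2}\Delta^{2/(2K-3)}$. There is a constant $C_0$ such that:*

*(i) if $\lambda\le\lambda_-$, then $R_n^*\asymp\min\{1,N_{2K-1}^{-1/(2K-1)}\}$;*

*(ii) if $\lambda\ge\lambda_+$, then $r_n\lesssim R_n^*\lesssim n^{-1/(2K-3)}$;*

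*(iii) if $\delta\ge C_0\log n$, then $R_n^*\asymp r_n$.*

Substituting a constant strength or a power law gives the following.

**Corollary 1 (Jump and Parametric Threshold).** *For fixed $\lambda>0$,*
$$R_n^*\asymp\begin{cases}n^{-1/(2K-1)},&\lambda<\lambda_c,\\ n^{-1/(2K-3)},&\lambda>\lambda_c.\end{cases}$$
*For $\Delta=n^{-\beta}$ with $0<\beta<1/2$, the risk has order $n^{-\min\{1,\,2-4\beta+2\beta/(2K-3)\}}$. It is parametric exactly when $\beta\le(2K-3)/(8K-14)$.*

### 3.1 Where the Jump Occurs

**Proposition 1 (Location of the Threshold).** *For $K\ge2$ we have $0<\lambda_c\le1$. If $(\sum_cw_c)(\sum_c1/w_c)>5K-4$, then $\lambda_c<1$.*

By Cauchy–Schwarz, the condition holds for every nonconstant profile with $K\ge4$. It also holds for $(1,2,4)$.

The next lemma identifies $\lambda_c$ with the onset of weak recovery. For label vectors $\sigma,\sigma'\in\{\mathbf v_1,\dots,\mathbf v_K\}^k$ with $k\le n$, define the overlap $Q(\sigma,\sigma'):=\frac1n\sum_{i\le k}\sigma_i\sigma_i'^{\top}$.

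**Lemma 1 (Overlap Dichotomy).** *Let $\theta=\theta^\star$ and $K\ge2$.*

*(a) If $\lambda\le\lambda_-<\lambda_c$, two independent posterior draws given the verdicts among the first $k\le n$ answers satisfy $\mathbb E\exp(cn|Q|^2)\le C$.*

*(b) For fixed $\lambda>\lambda_c$ there is $\eta>0$ such that a posterior draw given all verdicts and the true labels satisfy $|Q|>\eta$ with probability at least $1-Ce^{-cn}$.*

Appendix A proves both statements.

## 4 The Upper Bound

For $y\in[0,U]^K$ define the marked moments
$$M_{v,l}(\theta,y):=\sum_c\theta_cu_c^{v-1}y_c^l,\qquad1\le v\le2m,\quad0\le l\le m.$$

**Lemma 2 (Split Modulus).** *Let $K\ge2$ and $\gamma(w)>0$. Fix $0<\rho_0\le\mu\gamma(w)/4$ and $\eta_0>0$. If $\|\theta-\theta^\star\|_1>\rho_0$ or $\max y-\min y\ge\eta_0$, then for all $(\theta',y')$,*
$$|H(\theta)-H(\theta')|\lesssim\max_{v,l}|M_{v,l}(\theta,y)-M_{v,l}(\theta',y')|^{1/m'}.$$

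The proof is in Appendix B. Since $y'$ is arbitrary, the estimator need not know $y$.

**Algorithm 1 (Marked-Star Estimator).** Let $\lambda\ge\lambda_+$ and $\lambda_1:=(\lambda_c+\lambda_+)/2$.

1. Split the answers into $V_0$ and $V_1$, with $|V_0|=\lceil n\lambda_1/\lambda_+\rceil$.
2. Lower $\Delta$ by replacing each verdict, with a suitable probability, by an independent $\mathrm{Bern}(q)$ variable, so that the graph on $V_0$ has strength $\lambda_1$. Form $X_{ij}$ with the new $\Delta$.
3. Draw labels $\widehat Z$ on $V_0$ from the posterior under the prior $\theta^\star$, given the verdicts inside $V_0$.
4. For each $t\in[K]$, let $\widehat M^t_{v,l}$ be the average of $\prod_{r=1}^{v-1+l}X_{ij_r}\prod_{r=1}^l\mathbf 1\{\widehat Z_{j_r}=t\}$ over $i\in V_1$ and distinct $j_r\in V_0$.
5. Minimize $\max_{t,v,l}|M_{v,l}(\vartheta,y^t)-\widehat M^t_{v,l}|$ over $(\vartheta,y^1,\dots,y^K)$, and return $H(\vartheta)$.

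**Proposition 2 (Supercritical Risk).** *If $K\ge2$, $\gamma(w)>0$ and $\lambda\ge\lambda_+>\lambda_c$, Algorithm 1 has risk $O(n^{-1/m'})$, uniformly in $\theta$.*

*Proof.* Set $y^t_c:=w_c\,\#\{j\in V_0:Z_j=c,\widehat Z_j=t\}/|V_0|$, and let $\tilde\theta$ be the empirical distribution of meanings on $V_0$. Condition on $Z_{V_0}$ and $\widehat Z$. The contributions of different $i\in V_1$ to $\widehat M^t_{v,l}$ are then i.i.d., with mean
$$\sum_c\theta_c(w_c\tilde\theta_c)^{v-1}(y_c^t)^l+O(1/n).$$
Their second moments are bounded. Indeed, a fraction $O(n^{-r})$ of the pairs of tuples share $r$ leaves, each such pair contributes $O(\Delta^{-2r})$, and $n\Delta^2\asymp1$ after step 2. Since $\mathbb E|\tilde\theta-\theta|^2\lesssim1/n$, the error $\epsilon:=\max_{t,v,l}|\widehat M^t_{v,l}-M_{v,l}(\theta,y^t)|$ has $\mathbb E\epsilon^2\lesssim1/n$. The fitted moments are within $2\epsilon$ of the true ones.

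Suppose $\|\theta-\theta^\star\|_1\le\rho_0$. The law of $(Z,A,\widehat Z)$ has density at most $e^{C\rho_0n}$ against its law under $\theta^\star$. For small $\rho_0$, Lemma 1(b) therefore still gives an overlap $|Q|>\eta$ on $V_0$, except with exponentially small probability. This overlap is $\sum_{t,c}a_cy_c^t\mathbf v_t\mathbf v_c^\top$, and $\sum_ca_c\mathbf v_c=0$. Hence some $y^t$ has $\max y^t-\min y^t\ge\eta_0$ for a constant $\eta_0>0$.

So for every $\theta$, Lemma 2 applies outside an exponentially unlikely event. The risk is $O(\mathbb E\epsilon^{2/m'}+e^{-cn})=O(n^{-1/m'})$. ∎

This proves the upper bound in Theorem 1(ii), and (F2) gives that in (i). For (iii), Appendix C removes the frequent meanings and applies these two bounds to the remaining answers.

## 5 The Lower Bound

### 5.1 Two Priors on One Channel

Take a witness with $\max_c|x_c|=1$ and the reflected pair $\theta_c^\pm:=\theta_c^\star(1\pm sx_c)$ of Yu and Liu (2026a). Its entropy gap is $2s\mu|\sum_ca_cx_c\log a_c|+O(s^3)\asymp s$. Let $P^\pm$ be the two laws of the verdicts.

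The measures $\pi_0^\pm:=\sum_c\theta_c^\star\delta_{\pm x_c}$ have equal moments up to order $m-1=2d$. They therefore share their orthonormal polynomials $\phi_0=1,\phi_1,\dots,\phi_d$. Write $\phi:=(\phi_1,\dots,\phi_d)$. For either sign, the vectors $\phi(\pm x_c)$ are an admissible choice of the $\mathbf v_c$. By (1), $P^\pm$ is generated by
$$\xi_i\sim\pi^\pm:=(1+s\xi)\pi_0^\pm,\qquad A_{ij}\sim\mathrm{Bern}\big(\bar q+\Delta\mu\,\phi(\xi_i)\cdot\phi(\xi_j)\big).$$
The two models now have the same kernel, so their posteriors can be compared coordinate by coordinate.

### 5.2 The Divergence up to the Threshold

**Theorem 2 (Bounded Divergence).** *Let $K\ge2$, let $w$ have a witness and fix $\lambda_-<\lambda_c$. If $n^{-1/(2m-2)}\le\lambda\le\lambda_-$ and $s=(n\lambda^{m-1})^{-1/(2m)}$, then $\mathrm{KL}(P^+\|P^-)\le C$.*

*Proof idea* (Appendix D). Take $\lambda$ constant and reveal the answers one at a time. The posterior mean of $\phi_j(\xi_i)$ has size $O(s^j)$, and its values under the two priors differ by $O(s^{m-j})$. The predictive law of the next answer's verdicts depends on the products of these two quantities. Each answer therefore adds $O(s^{2m})=O(1/n)$ to the divergence.

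We use the two-point bound $R_n^*\ge(\text{entropy gap})^2(1-\mathrm{TV})/8$ and the inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Ch. 2).

*Proof of the lower bound in Theorem 1(i).* For $\lambda\ge n^{-1/(2m-2)}$, Theorem 2 gives $R_n^*\gtrsim s^2\asymp N_m^{-1/m}$. Smaller $\lambda$ is covered by (F2) with $\kappa=1/(4m)$. ∎

### 5.3 Hiding the Pair Among Rare Meanings

*Proof of the lower bounds in Theorem 1(ii) and (iii).* The bound $1/n$ holds even with observed meanings. It suffices when $\Delta$ is bounded below, so let $\Delta$ be small.

Let $w'$ be a profile of $K-1$ of the meanings that has a witness. Put $n':=\lfloor c_0\Delta^{-2}\rfloor$. For a small constant $c_0$ we have $n'\le n$, and the model with $n'$ answers and profile $w'$ has strength between a positive constant and $\lambda_c(w')/2$. Theorem 2 supplies a pair $\vartheta^\pm$ for this model, with bounded divergence and entropy gap of order $n'^{-1/(2m')}$.

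Take $\rho:=n'/(2n)$ and compare the distributions $(\rho\vartheta^\pm,1-\rho)$. Reveal the set of answers with one of the $K-1$ rare meanings. This set has the same law under both, and by Markov's inequality it has at most $n'$ elements with probability at least $1/2$. Given the set, only the verdicts inside it depend on the sign, and they are independent of the others. Hence $1-\mathrm{TV}\gtrsim1$, and
$$R_n^*\gtrsim\rho^2n'^{-1/m'}\asymp\delta^{-2}\Delta^{2/m'}.\qquad∎$$

## 6 Related Work

### 6.1 Semantic Entropy From Noisy Verdicts

The model, the reflected pair and the modulus (F1) are due to Yu and Liu (2026a). Rates on polynomial windows are also known for a homogeneous judge (Yu and Liu, 2026b), and, with three meanings, for pair-dependent errors and answer-level propensities (Liu et al., 2026a,b). Yu and Liu (2026a) also report a homogeneous three-meaning rate for $\delta$ below a small constant. Liu et al. (2026a) find a different discontinuity: at $\beta=5/8$, two isolated distributions become indistinguishable and consistency is lost.

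### 6.2 Thresholds in Block Models

Below the recovery threshold, the connectivity parameters of the sparse two-block model cannot be estimated consistently (Mossel et al., 2015). Mossel et al. (2024) relate recovery to testing in general sparse models. In our problem estimation is consistent on both sides, and the threshold governs the exponent.

The formula for $\lambda_c$ comes from Lelarge and Miolane (2019), and the Gaussian comparison follows Krzakala et al. (2016). Proposition 1 uses the third-order criterion familiar from Lesieur et al. (2017). For rank-one Gaussian models, El Alaoui et al. (2020) prove overlap decay up to the threshold, as in Lemma 1(a).

Our overlap concentration adapts the cavity method of Talagrand (2011) to replicas from two different posteriors. The new step is the comparison of those posteriors by polynomial degree.

### 6.3 Colliding Atoms in Mixtures

The dependence of rates on the number of colliding atoms is classical for independent samples (Heinrich and Kahn, 2018; Wu and Yang, 2020). Lemma 2 uses polynomial interpolation in the manner of Wu and Yang, with the separating coordinate learned from the graph.

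## 7 Conclusion

Weak recovery at one distribution decides the minimax exponent over the whole simplex. Below $\lambda_c$, star statistics are rate-optimal. Above it, a hardest pair has $K-1$ colliding meanings of total mass of order $1/\delta$.

### 7.1 Limitations

We do not treat $\lambda\to\lambda_c$. When $\delta\to\infty$ with $\delta<C_0\log n$, the bounds in Theorem 1(ii) differ by a factor $O(\delta^2)=O(\log^2n)$. Constants are not uniform in $w$. The estimators use exact posterior sampling or exhaustive search, and we make no claim of efficiency.

### 7.2 Outlook

Weak recovery is conjectured to be computationally hard for $\lambda_c<\lambda<1$. It is natural to ask whether polynomial-time entropy estimators keep the exponent $1/(2K-1)$ there.

# Appendix

## A The Threshold

### A.1 Proof of Proposition 1

Let $\mathbf v,\mathbf v'$ be independent label vectors under $\theta^\star$, and let $L$ be the likelihood ratio in the definition of $\psi(\Gamma)$. Under the Gaussian law, $\mathbb EL^2=\mathbb E\exp(\mathbf v^\top\Gamma\mathbf v')$. Jensen's inequality and Hoeffding's lemma give $\psi(\Gamma)\le\log\mathbb EL^2\le C|\Gamma|^2$. Thus $\lambda_c>0$.

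For $\Gamma=tI$ and $t\downarrow0$ we have $L-1=t(|G|^2-d)/2+O(t^{3/2})$ in every $L^p$. Hence $\mathbb E(L-1)^3=dt^3+o(t^3)$, and
$$\psi(tI)=\tfrac12\mathbb E(L-1)^2-\tfrac16\mathbb E(L-1)^3+O(t^4)=\frac{dt^2}4+\frac{\mathbb E(\mathbf v\cdot\mathbf v')^3-2d}{12}t^3+o(t^3).$$
Since $|tI|^2=dt^2$, we get $\lambda_c\le1$, with strict inequality if $\mathbb E(\mathbf v\cdot\mathbf v')^3>2d$. Finally, $\mathbb E(\mathbf v\cdot\mathbf v')^3=\sum_c1/\theta_c^\star-3K+2$ and $\sum_c1/\theta_c^\star=(\sum_cw_c)(\sum_ca_c)$. ∎

### A.2 Proof of Lemma 1

First let $k=n$ and fix $\lambda$. Let $\sigma^*$ be the true labels, $g_{ij}:=\sigma_i\cdot\sigma_j$, $g_{ij}^*:=\sigma_i^*\cdot\sigma_j^*$ and $Q:=Q(\sigma,\sigma^*)$. With $\int$ the prior average over $\sigma$, put
$$L(\sigma):=\prod_{i<j}(1+\varepsilon_{ij}g_{ij}),\qquad L_t:=\int L(\sigma)e^{tn|Q|^2/2}.$$
We have $0\le n|Q|^2/2-\frac1n\sum_{i<j}g_{ij}g_{ij}^*\le C$, and $L_0$ is the likelihood ratio of the data. Therefore
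$$\mathbb E[L(\sigma)\mid\sigma^*]\le e^{\lambda n|Q|^2/2},\qquad\mathbb P(L_0\le e^{-z})\le e^{-z}. \tag{2}$$

*Concentration.* Changing one verdict changes $\log L_t$ by $O(n^{-1/2})$. Changing one true label changes $tn|Q|^2/2$ by $O(1)$, and it changes the laws of $n-1$ verdicts by $O(n^{-1/2})$ each. So it changes $\mathbb E[\log L_t\mid\sigma^*]$ by $O(1)$. By two applications of McDiarmid's inequality, a deviation of $\log L_t$ from its mean by any fixed multiple of $n$ has exponentially small probability.

*Gaussian comparison.* One pair at a time, replace $1+\varepsilon_{ij}g_{ij}$ by $\exp(\sqrt{\lambda/n}\,Y_{ij}g_{ij}-\lambda g_{ij}^2/(2n))$, with $Y$ as in (F3). Let $\bar g$ be the mean of $g_{ij}$ under the normalized weight formed by all other factors. By Taylor expansion, either factor contributes
$$\tfrac\lambda n\big(g_{ij}^*\bar g-\bar g^2/2\big)+O(n^{-3/2})$$
to the conditional expectation of $\log L_t$. In total, $\mathbb E\log L_t$ changes by $O(\sqrt n)$.

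*Part (b).* By (F3) and concentration, $L_0\ge e^{2c_1n}$ for some $c_1>0$, except with exponentially small probability. By (2), $\int L(\sigma)\mathbf 1\{|Q|\le\eta\}$ has mean at most $e^{c_1n}$ for small $\eta$. Dividing gives (b).

*Part (a), large overlaps.* Take $\lambda=\lambda_-$, and choose $t>0$ with $\lambda':=(\lambda+t)^2/\lambda<\lambda_c$. Up to a bounded factor, the Gaussian version of $L_t$ is the likelihood ratio for strength $\lambda$ evaluated at data of strength $\lambda'$. By nonnegativity of divergence, its expected logarithm is at most that of the likelihood ratio for strength $\lambda'$, which is $o(n)$ by (F3).

The posterior probability of $\{|Q|>\eta\}$ is at most $e^{-tn\eta^2/2}L_t/L_0$. Concentration and (2) thus give $\mathbb P(|Q|>\eta)\le C_\eta e^{-c_\eta n}$ for every fixed $\eta>0$.

*Small overlaps.* Fix $\lambda<\lambda_2<\lambda_3<1$. For independent prior draws, $Q$ is an average of bounded centered matrices with unit variance in every direction. Bernstein's inequality on a finite net of directions gives an $\eta>0$ such that $|Q|>r$ has probability at most $Ce^{-\lambda_3nr^2/2}$ for all $r\le\eta$. Hence $e^{\lambda_2n|Q|^2/2}\mathbf 1\{|Q|\le\eta\}$ has bounded prior mean. For a posterior draw, (2) now gives
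$$\mathbb P(r<|Q|\le\eta)\le e^{-z}+Ce^{z-(\lambda_2-\lambda)nr^2/2}.$$
Take $z=(\lambda_2-\lambda)nr^2/4$. Since $Q$ is bounded, the two ranges together give $\mathbb Ee^{cn|Q|^2}\le C$. By Bayes' rule, $\sigma^*$ can be replaced by a second posterior draw.

*Smaller $k$ and $\lambda$.* For two posterior draws,
$$\mathbb E|Q|^{2p}=n^{-2p}\sum_{i_1,j_1,\dots,i_p,j_p\le k}\mathbb E\Big(\mathbb E\big[g^*_{i_1j_1}\cdots g^*_{i_pj_p}\mid\text{data}\big]\Big)^2.$$
Deleting answers, or lowering $\lambda$ by resampling verdicts from $\mathrm{Bern}(\bar q)$, cannot increase this sum, by conditional Jensen. The exponential moment bound therefore persists. ∎

## B The Split Modulus

### B.1 Two Meanings

For $\theta=\theta^\star+(z,-z)$ we have $\sum_ca_c(u_c-\mu)^3=(w_1^2-w_2^2)z^3$, and the left side is affine in $S_2,S_3$. Thus $|z^3-z'^3|\lesssim\epsilon$, so $|z-z'|\lesssim\epsilon^{1/3}$. This improves to $|z-z'|\lesssim\epsilon$ if either point is bounded away from $\theta^\star$. The entropy is Lipschitz near $\theta^\star$ and $1/2$-Hölder everywhere, so (F1) holds for $K=2$.

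The star estimates of $S_v$ are unbiased with variance $O(\max\{1/n,1/N_v\})$ (Yu and Liu, 2026a, Lemma 1, applied with a third meaning of mass zero). Fitting $S_2,S_3$ to them gives the upper bound in (F2).

### B.2 One Group of Meanings

Let $I\subseteq[K]$ have $k$ elements, and suppose
$$\Big|\sum_{c\in I}(\theta_cu_c^{v-1}-\theta_c'u_c'^{\,v-1})\Big|\le\epsilon\le1,\qquad1\le v\le2k-1.$$
We claim that
$$\Big|\sum_{c\in I}(\theta_c\log\theta_c-\theta_c'\log\theta_c')\Big|\lesssim\epsilon^{1/m_k}. \tag{3}$$
The two masses of $I$ differ by at most $\epsilon$. Add the difference to one coordinate of the lighter vector. This changes the moments by $O(\epsilon)$ and the sum in (3) by $O(\sqrt\epsilon)$, which settles $k=1$.

For $k\ge2$, let $\rho$ be the common mass, which we may assume positive. The distributions $\theta_I/\rho$ and $\theta_I'/\rho$ have tree moments within $C\epsilon\rho^{-(2k-1)}$. By (F1) their entropies differ by $O(\epsilon^{1/(2k-1)}/\rho)$. Multiplying by $\rho$ gives (3).

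### B.3 Proof of Lemma 2

Let $\epsilon$ be the largest moment difference. We may assume it is small, and (F1) gives $\|\theta-\theta'\|_1\lesssim\epsilon^{1/m}$.

If $\|\theta-\theta^\star\|_1>\rho_0$, then $\max u-\min u\ge\mu\rho_0$, because $\mu$ is a weighted average of the $u_c$. In this case replace $(y,y')$ by $(u,u')$. The moment bounds persist for $v,l\le m$, since $M_{v,l}(\theta,u)=M_{v+l,0}(\theta,y)$.

In either case, there is an interval $(t-\eta,t+\eta)\subset[\min y,\max y]$, with $\eta>0$ constant, that contains no $y_c$ or $y_c'$. Put $I:=\{c:y_c<t\}$ and $I':=\{c:y_c'<t\}$. Then $1\le|I|\le K-1$.

Take a smooth function equal to $1$ to the left of this interval and $0$ to its right, and interpolate it at the distinct points among the $y_c,y_c'$. The interpolating polynomial has degree at most $m$. Its coefficients are bounded, because the divided differences in Newton's formula are bounded by derivatives of the function. Combining the moments with these coefficients gives
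$$\Big|\sum_{c\in I}\theta_cu_c^{v-1}-\sum_{c\in I'}\theta_c'u_c'^{\,v-1}\Big|\lesssim\epsilon,\qquad v\le m.$$

We show that $I=I'$. If we replaced $y$ by $u$, this follows from $|u-u'|<\eta$. Otherwise, the case $v=1$ gives
$$\mu\Big|\sum_Ia_c-\sum_{I'}a_c\Big|\le2\rho_0+C\epsilon^{1/m}<\mu\gamma(w),$$
which forces $I=I'$. Subtracting from the moments with $l=0$ gives the same bounds for $I^c$. Apply (3) to both groups. ∎

## C The Upper Bound for Strong Judges

Split the answers into halves $V_0,V_1$. Fix a small $\eta$, then a large $C_1$, and put $\nu:=\lceil C_1\Delta^{-2}\log n\rceil$. Choose $C_0$ so that $K\nu\le|V_0|$.

*Frequent meanings.* Call $S\subseteq V_0$ a *$c$-seed* if $|S|=\nu$ and
$$\Big|\sum_{\{i,j\}\subseteq T}(X_{ij}-w_c)\Big|\le\eta\nu^2\quad\text{for all }T\subseteq S.$$
By Hoeffding's inequality, outside an event of probability $2n^\nu e^{-4\eta^2\nu^2\Delta^2}\le1/n$, the sum of the $X_{ij}$ over every $T\subseteq V_0$ with $|T|\le\nu$ is within $\eta\nu^2$ of its conditional mean.

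Then every meaning with at least $\nu$ answers in $V_0$ has a seed, and there is at least one such meaning. In a $c$-seed, the set $T$ of answers with a given other meaning $c'$ satisfies $\binom{|T|}2|w_c-w_{c'}|\le2\eta\nu^2$. For small $\eta$, the other meanings therefore fill at most a fraction $\min_cw_c/(4U)$ of the seed.

Choose one seed for each meaning that has one. For $i\in V_1$, the average of $X_{ij}$ over the $c$-seed has conditional mean at least $3w_c/4$ if $Z_i=c$, and at most $w_c/4$ otherwise. By Hoeffding's inequality, thresholding at $w_c/2$ makes no error with probability $1-O(1/n)$.

The unclassified answers in $V_1$ are then exactly those whose meaning lies in the set $J$ of meanings without a seed. We have $|J|\le K-1$. Each meaning in $J$ has fewer than $\nu$ answers in $V_0$, so Chernoff bounds show that at most $C\nu$ answers remain, with probability $1-O(1/n)$.

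*The remaining answers.* Let $\rho_J$ be the mass of $J$, and let $\theta^{[J]}$ be $\theta$ with $J$ merged into one class. Then
$$H(\theta)=H(\theta^{[J]})+\rho_JH(\theta_J/\rho_J).$$
Estimate $H(\theta^{[J]})$ and $\rho_J$ from the counts in $V_1$. Estimate the last entropy from the verdicts among the remaining answers, by a rate-optimal estimator with values in $[0,\log K]$ for a profile $w'$ of $K-1$ meanings containing $J$.

To handle the randomness of $J$, bound the squared error by a sum over fixed sets $J$, each with the true partition of $V_1$ and restricted to at most $C\nu$ remaining answers. For fixed $J$, the counts contribute $O(1/n)$, the plug-in rate on a fixed alphabet (Wu and Yang, 2016). Given their number, the remaining answers follow the model with distribution $\theta_J/\rho_J$. Hence
$$R_n^*(w)\lesssim\frac1n+\frac1{n^2}\max_{w'}\max_{n'\le C\nu}n'^2R_{n'}^*(w').$$

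Bounded $n'$ contributes $O(n^{-2})$. Fix $C_2$ so that $n'>C_2\Delta^{-2}$ implies strength at least $2$ for every $w'$.

- If $n'\le C_2\Delta^{-2}$, then (F2) gives $n'^2R_{n'}^*\lesssim n'\Delta^{-2+2/m'}\lesssim\Delta^{-4+2/m'}$.
- If $n'>C_2\Delta^{-2}$, then Proposition 2 gives $n'^2R_{n'}^*\lesssim\Delta^{-4+2/m_{K-2}}\log^2n$. Since $m_{K-2}<m'$, this is $O(\Delta^{-4+2/m'})$ when $\Delta\le n^{-1/8}$. Otherwise it is $O(n)$.

Thus $R_n^*(w)\lesssim r_n$. ∎

## D Proof of Theorem 2

Throughout, the data have law $P^+$, and all estimates are uniform in $k$. The hypotheses give $n^{-1/(2m)}\le s\le n^{-1/(4m)}$ and $\lambda\le\lambda_-<1$. Put $\tau:=\sqrt\lambda\,s$, so that
$$\tau^m/\sqrt\lambda=n^{-1/2}.$$

### D.1 Replicas and One New Answer

Let $\mathcal A_k$ denote the verdicts among the first $k\le n$ answers. A *replica of type* $e\in\{+,-\}$ is a draw $\sigma=(\phi(\xi_i))_{i\le k}$ from the posterior given $\mathcal A_k$ under the prior $\pi^e$. The bracket $\langle\cdot\rangle_k$ averages over independent replicas, and $Q^{rr'}:=Q(\sigma^r,\sigma^{r'})$.

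The norm $|Q^{12}|$ depends only on the two labelings. The data law and both posteriors on labelings are within factors $e^{Cns}$ of those under $\theta^\star$. So for any types, Lemma 1(a) gives
$$\mathbb E\langle\mathbf 1\{|Q^{12}|>s^{1/3}\}\rangle_k\le Ce^{Cns-cns^{2/3}}\le e^{-\sqrt n}. \tag{4}$$
In particular, the event $\mathcal G_k$ that $\langle|Q^{12}|^2\rangle_k\le2s^{2/3}$ for all types has probability at least $1-e^{-\sqrt n/2}$.

For $k<n$ write $\varepsilon_i:=\varepsilon_{i,k+1}$. Let $\mathbb E_0$ and $\|\cdot\|_p$ refer to independent $\mathrm{Bern}(\bar q)$ values of the $k$ new verdicts, with $\mathcal A_k$ fixed. For a replica of type $e$ define
$$F(z,\sigma):=\prod_{i\le k}(1+\varepsilon_i\,z\cdot\sigma_i),\qquad F^e(\xi):=\langle F(\phi(\xi),\sigma)\rangle_k,\qquad\Lambda^e:=\int F^e\,d\pi^e.$$
Under $P^e$, the new verdicts have conditional density $\Lambda^e$ with respect to $\mathbb E_0$. The updated posterior of $(\sigma,\xi_{k+1})$ has density $F(\phi(\xi_{k+1}),\sigma)/\Lambda^e$ against $\langle\cdot\rangle_k\otimes\pi^e$.

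For bounded $z$ we have $\log F=\sum_i\varepsilon_iz\cdot\sigma_i+O(1)$. Hoeffding's lemma and Jensen's inequality therefore bound every positive and negative $\mathbb E_0$-moment of $F$ and $\Lambda^e$.

For replicas of type $e$, set
$$b_i^e:=\langle\sigma_i\rangle_k,\qquad B^e:=\frac1n\sum_ib_i^eb_i^{e\top}=\langle Q^{12}\rangle_k,\qquad h^e:=\sum_i\varepsilon_ib_i^e,$$
$$\ell^e:=h^e\cdot\phi-\tfrac\lambda2\phi^\top B^e\phi,\qquad E_k:=n^{-1/2}+\sum_e\langle|Q^{12}-B^e|^2\rangle_k^{1/2}.$$
Thus $\ell^e$ is a polynomial in $\xi$. Under $\mathbb E_0$, the coordinate $h_j^e$ is sub-Gaussian with variance proxy $C\lambda B_{jj}^e$.

**Lemma 3 (Mean-Field Approximation).** *For $|\xi|\le1$ and $p\ge2$, $\|F^e(\xi)-\exp\ell^e(\xi)\|_p\le C_pE_k$.*

*Proof.* Drop $e$ and let $z=\phi(\xi)$. Hypercontractivity for biased bits (O'Donnell, 2014, Ch. 10) gives
$$\Big\|\sum_Sc_S\prod_{i\in S}\varepsilon_i\Big\|_p^2\le\sum_S(C_p/n)^{|S|}c_S^2.$$
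Hence $\|F^e(\xi)-F(z,b)\|_p^2\le\langle\Pi(\sigma^1,\sigma^2)-2\Pi(\sigma^1,b)+\Pi(b,b)\rangle_k$, where
$$\Pi(\sigma,\sigma'):=\prod_i\Big(1+\frac{C_p}n(z\cdot\sigma_i)(z\cdot\sigma_i')\Big)=\exp\big(C_pz^\top Q(\sigma,\sigma')z\big)+O(1/n).$$
All three overlaps have bracket mean $B$. Taylor's formula for the first term and Jensen's inequality for the second bound the bracket by $O(E_k^2)$. Finally,
$$\log F(z,b)-\ell(\xi)=-\tfrac12\sum_i(\varepsilon_i^2-\lambda/n)(z\cdot b_i)^2+O(n^{-1/2}),$$
which is $O(n^{-1/2})$ in every $L^p$. Exponentiate and use Hölder's inequality. ∎

On $\mathcal G_k$ we have $|B^e|+E_k\lesssim s^{1/3}$. Consequently, for $|\xi|\le1$,
$$\|\exp(\pm\ell^e(\xi))-1\|_p+\|\Lambda^e-1\|_p\le C_ps^{1/6}. \tag{5}$$

### D.2 Overlap Concentration

**Lemma 4 (Concentration for Both Posteriors).** *For all types and integers $p\ge1$, $\mathbb E\langle|Q^{12}-\mathbb E\langle Q^{12}\rangle_k|^{2p}\rangle_k\le C_pn^{-p}$. In particular, $\mathbb EE_k^2\lesssim1/n$.*

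*Proof. The cavity identity.* Let replicas 1 and 2 have types $e_1,e_2$ and last entries $z^1,z^2$ at stage $k+1$. Writing $\mathbb E\langle\cdot\rangle_{k+1}$ in terms of $\mathbb E\langle\cdot\rangle_k$, $\mathbb E_0$ and the priors of $z^1,z^2$ introduces the weight
$$F(z^1,\sigma^1)F(z^2,\sigma^2)\,\Lambda^+/(\Lambda^{e_1}\Lambda^{e_2}).$$
Replace each $1/\Lambda^e$ by $\sum_{j\le12m}(1-\Lambda^e)^j$. On $\mathcal G_k$, (5) bounds the error in every $L^p$ by $O(s^{2m})=O(n^{-1/2})$. The result is a fixed polynomial in $\Lambda^\pm$ whose coefficients sum to one. Represent each factor $\Lambda^\pm$ by an additional replica, and use
$$\mathbb E_0\prod_rF(z^r,\sigma^r)=\exp\Big(\lambda\sum_{r<r'}z^{r\top}Q^{rr'}z^{r'}\Big)+O(n^{-1/2}).$$
For a bounded function $f$ of the first $k$ entries of replicas 1 and 2, we obtain
$$\mathbb E\langle f\rangle_{k+1}\approx\mathbb E\langle fG_0(\mathbf Q)\rangle_k,\qquad\mathbb E\langle fz^1z^{2\top}\rangle_{k+1}\approx\mathbb E\langle fG_1(\mathbf Q)\rangle_k, \tag{6}$$
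with errors $O(n^{-1/2}\mathbb E\langle|f|\rangle_k+e^{-\sqrt n/2})$. Here $\mathbf Q$ is the overlap array of a fixed finite family of replicas. The function $G_0$ is a fixed linear combination, with coefficients summing to one, of averages of the displayed exponential over independent prior draws $z^r$. The function $G_1$ is the same combination with $z^1z^{2\top}$ inserted.

*A contraction.* Each $z^r$ has mean $O(s)$ and second moment $I+O(s)$. Hence $G_0(0)=1$ and $G_1(0)=O(s)$. At zero, the derivative of $G_1$ in $Q^{12}$ is $\lambda$ times the identity plus $O(s)$. Its other partial derivatives are $O(s)$, because one of $z^1,z^2$ then occurs only once. So on arrays whose members have norm at most $s^{1/3}$, the map $T:=G_1/G_0$ satisfies
$$|T(\mathbf Q)-T(\tilde{\mathbf Q})|\le\lambda|Q^{12}-\tilde Q^{12}|+Cs^{1/3}\sum_{r<r'}|Q^{rr'}-\tilde Q^{rr'}|. \tag{7}$$

Let $\bar Q$ consist of four matrices, one for each ordered pair of types, and fill the array according to the types of the replicas. By (7) and $T(0)=O(s)$, the map $\bar Q\mapsto(k/n)T(\bar Q)$ is a contraction of the ball of radius $s^{1/3}$ in the maximum norm. Its fixed points satisfy $\bar Q_0=0$ and $|\bar Q_{k+1}-\bar Q_k|\lesssim1/n$.

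*The recursion.* Let $D_k:=Q^{12}-\bar Q_k$, using the first $k$ entries and the appropriate types. Let $M_k$ be the maximum over types of $\mathbb E\langle|D_k|^{2p}\rangle_k$. Exchangeability of the answers gives
$$\mathbb E\langle|D_{k+1}|^{2p}\rangle_{k+1}=\mathbb E\Big\langle|D_{k+1}|^{2p-2}D_{k+1}\cdot\Big(\frac{k+1}nz^1z^{2\top}-\bar Q_{k+1}\Big)\Big\rangle_{k+1}.$$
Since $|D_{k+1}-D_k|\lesssim1/n$, replacing $D_{k+1}$ by $D_k$ on the right costs $O(n^{-1}M_{k+1}^{1-1/p}+n^{-p})$. Apply (6), and note that on the arrays in (7),
$$\tfrac{k+1}nG_1(\mathbf Q)-\bar Q_{k+1}G_0(\mathbf Q)=(1+o(1))\tfrac kn\big(T(\mathbf Q)-T(\bar Q_k)\big)+O(1/n).$$
Other arrays are negligible by (4). Hölder's inequality and (7) give
$$M_{k+1}\le(\lambda_-+o(1))M_k+Cn^{-1/2}M_k^{1-1/(2p)}+Cn^{-1}M_{k+1}^{1-1/p}+Cn^{-p}.$$
Since $M_0=0$ and $\lambda_-<1$, taking the maximum over $k$ yields $\max_kM_k\le C_pn^{-p}$. Centering at the mean costs a constant factor. ∎

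### D.3 Two Tools

For an $\mathcal A_k$-measurable $\omega_k\ge0$, write $V=O_*(\omega_k)$ if $\|V\|_p\le C_p\omega_k$ for every $p$, on an $\mathcal A_k$-measurable event of probability $1-O(1/n)$. These bounds can be multiplied, by Hölder's inequality. Put $[\omega]:=\max_k(\mathbb E\omega_k^2)^{1/2}$.

Define $Y_j^e:=\int\phi_j\exp(\ell^e)\,d\pi^e$ for $0\le j\le d$. By Lemma 3 and (5), the posterior mean of the new answer satisfies
$$b^e_{\mathrm{new},j}=Y_j^e/Y_0^e+O_*(E_k),\qquad1/Y_0^e=1+O_*(s^{1/6}),\qquad\Lambda^e=Y_0^e+O_*(E_k). \tag{8}$$

**Lemma 5 (Propagation).** *Let $g_i$ be a fixed set of coordinates of $b_i^e$, or of $b_i^+-b_i^-$, and let $W_k:=(\frac1n\sum_{i\le k}|g_i|^2)^{1/2}$ at stage $k$. If $g_{\mathrm{new}}=\sum_i\varepsilon_ig_i+O_*(\omega_k)$ for all $k<n$, then $[W]\lesssim[\omega]+n^{-1/2}$.*

*Proof.* Exchangeability gives $\mathbb EW_{k+1}^2\le\mathbb E\,\mathbb E_0[\Lambda^+|g_{\mathrm{new}}|^2]$. On $\mathcal G_k$, (5) gives $\mathbb E_0[\Lambda^+|\sum_i\varepsilon_ig_i|^2]\le(\lambda+o(1))W_k^2$. Exceptional events contribute $O(1/n)$, since $g_{\mathrm{new}}$ is bounded. By Minkowski's inequality,
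$$[W]\le(\sqrt{\lambda_-}+o(1))[W]+C[\omega]+Cn^{-1/2}.\qquad∎$$

The second tool is the submultiplicative norm $\|f\|_\tau:=\sum_i|f_i|\tau^{-i}$ on power series $f=\sum_if_i\xi^i$. We have $\|\phi_j\|_\tau\lesssim\tau^{-j}$ and $\|1+s\xi\|_\tau\le2/\sqrt\lambda$. For $0\le j,l\le d$,
$$\Big|\int\phi_j\phi_lf\,d\pi^e\Big|\lesssim\frac{\tau^{|j-l|}}{\sqrt\lambda}\|f\|_\tau,\qquad\Big|\int\phi_jf\,d(\pi^+-\pi^-)\Big|\lesssim\frac{\tau^{m-j}}{\sqrt\lambda}\|f\|_\tau. \tag{9}$$
To see this, expand $(1+s\xi)f$ and integrate against $\pi_0^\pm$, which are supported in $[-1,1]$. In the first integral, orthogonality removes the powers below $|j-l|$. In the second, moment matching removes the powers below $m-j$.

### D.4 The Size of the Posterior Means

**Lemma 6 (Graded Size).** *With probability $1-O(1/n)$, $B_{jj}^e\lesssim\tau^{2j}/\lambda$ for $1\le j\le d$. Hence $\exp\|\ell^e\|_\tau=O_*(1)$.*

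*Proof.* Drop $e$ and assume the bound for all indices below $j$. Let $\ell_<$ be $\ell$ with the coordinates $j,\dots,d$ of every $b_i$ set to zero. By the induction hypothesis,
$$\|\ell_<\|_\tau\lesssim1+\sum_{l<j}|h_l|\tau^{-l},$$
and these $h_l\tau^{-l}$ are sub-Gaussian with bounded variance proxies. Thus $\exp\|\ell_<\|_\tau=O_*(1)$.

Put $W_k:=(\sum_{l\ge j}B_{ll})^{1/2}$. For $|\xi|\le1$, the bounds $|B_{ll'}|^2\le B_{ll}B_{l'l'}$ and $|B|\lesssim s^{1/3}$ give
$$\ell-\ell_<=\sum_{l\ge j}h_l\phi_l+O_*(s^{1/6}W_k).$$
The estimate (5) also holds for $\ell_<$, so $(1+s\xi)(\exp\ell-\exp\ell_<)$ has the same expansion. Integrate it against $\phi_l\,d\pi_0^e$, and apply (9) to $\exp\ell_<$. For $l\ge j$ we obtain
$$Y_l=h_l+O_*\big(\tau^j/\sqrt\lambda+s^{1/6}W_k\big).$$
By (8) and Lemmas 4 and 5, $[W]\lesssim\tau^j/\sqrt\lambda+s^{1/6}[W]$. Hence $\mathbb EB_{jj}\lesssim\tau^{2j}/\lambda$.

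Since $2j\le m-1$, we have $\tau^{2j}/\lambda\ge n^{-1/2}/\tau$. By Lemma 4 with $p=m$, $B_{jj}$ exceeds its mean by $\tau^{2j}/\lambda$ with probability $O(\tau^{2m})=O(1/n)$. This completes the induction. The last assertion follows as for $\ell_<$. ∎

### D.5 The Difference of the Posterior Means

**Lemma 7 (Graded Difference).** *Let $D_j:=(\frac1n\sum_{i\le k}(b_{ij}^+-b_{ij}^-)^2)^{1/2}$ at stage $k$. Then $\tau^j[D_j]\lesssim n^{-1/2}$ for $1\le j\le d$.*

*Proof.* We have $\ell^+-\ell^-=\sum_{l=1}^d\phi_l\zeta_l$, where
$$\zeta_l:=h_l^+-h_l^--\frac\lambda{2n}\sum_i(b_{il}^+-b_{il}^-)\,(b_i^++b_i^-)\cdot\phi.$$
Cauchy–Schwarz and Lemma 6 give $\|\zeta_l\|_\tau=O_*(\sqrt\lambda D_l)$. For $|\xi|\le1$ we also have $\zeta_l(\xi)=h_l^+-h_l^-+O_*(s^{1/6}D_l)$.

Let $\Psi:=\int_0^1\exp(t\ell^++(1-t)\ell^-)\,dt$. Then $\|\Psi\|_\tau=O_*(1)$, and $\Psi(\xi)=1+O_*(s^{1/6})$ for $|\xi|\le1$. Moreover,
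$$Y_j^+-Y_j^-=\int\phi_j\exp(\ell^-)\,d(\pi^+-\pi^-)+\sum_{l=1}^d\int\phi_j\phi_l\zeta_l\Psi\,d\pi^+.$$
Use the pointwise expansions for the term $l=j$, and (9) for all other terms. This gives
$$Y_0^+-Y_0^-=O_*\Big(n^{-1/2}+\sum_l\tau^lD_l\Big), \tag{10}$$
and, for $j\ge1$,
$$Y_j^+-Y_j^-=h_j^+-h_j^-+O_*\Big(\tau^{-j}n^{-1/2}+s^{1/6}D_j+\sum_{l\ne j}\tau^{|j-l|}D_l\Big).$$
The ratio $Y_j^-/Y_0^-$ is bounded. So by (8) and (10), $b^+_{\mathrm{new},j}-b^-_{\mathrm{new},j}$ has the same expansion, with $E_k+\sum_l\tau^lD_l$ added to the error.

Put $y_j:=\sqrt n\,\tau^j[D_j]$, which is finite. Apply Lemma 5 and multiply by $\sqrt n\,\tau^j$. The term $\tau^{|j-l|}D_l$ becomes $y_l$ for $l>j$ and $\tau^{2(j-l)}y_l$ for $l<j$. Therefore
$$y_j\lesssim1+\sum_{l>j}y_l+(s^{1/6}+\tau)\sum_ly_l.$$
Downward induction from $j=d$ gives $y_j\lesssim1+o(1)\sum_ly_l$ for all $j$. Summing gives $\sum_jy_j\lesssim1$. ∎

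### D.6 Summing Over the Answers

By (8) and (10), $\Lambda^+-\Lambda^-=O_*(E_k+\sum_l\tau^lD_l)$. Given $\mathcal A_k$, the divergence between the two laws of the new verdicts is at most $\mathbb E_0[(\Lambda^+-\Lambda^-)^2/\Lambda^-]$. This quantity is always bounded, and outside an event of probability $O(1/n)$ it is $O(E_k^2+\sum_l\tau^{2l}D_l^2)$. Lemmas 4 and 7 bound its expectation by $C/n$. The chain rule over $k=0,\dots,n-1$ gives $\mathrm{KL}(P^+\|P^-)\le C$. ∎
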